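\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\Hx}{\mathcal{H}_X}
\newcommand{\Ho}{\mathcal{H}_{\Omega}}
\newcommand{\prj}{\mathbf{P}_\Omega}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tf}{\tilde{f}}

\begin{document}

\title{A Short Proof of Convergence under Partial Persistence of
Excitation in RKHS Embedded Adaptive Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Paruchuri and Kurdila studied adaptive estimation in a reproducing
kernel Hilbert space (RKHS) of continuous functions with a bounded
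kernel, for a plant with a Hurwitz linear part and a nonzero input
vector. They proved that their partial persistence of excitation
condition PE.1 drives to zero both the state error and the projection of
the function error onto the excited subspace. This paper gives a shorter
proof under the same hypotheses. The quadratic Lyapunov function is
differentiated once, about an arbitrary center. The resulting identity
is used with two centers: the true function, and the estimate at the
instant when the state error is smallest on a time window. Neither
Barbalat's lemma nor a separate bound on the drift of the estimate is
needed. Both limits follow from one inequality, which bounds the errors
in terms of the decrease of the Lyapunov function over a single window.
The argument also shows that the decay is exponential if the trajectory
stays in the excited set, and that the weaker condition PE.2 suffices
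for the two limits if the kernel is jointly continuous.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the uncertain system
\begin{equation}
\label{eq:plant}
  \dot{x}(t)=Ax(t)+Bf(x(t)),
\end{equation}
whose state $x(t)\in X=\RR^d$ is measured. The Hurwitz matrix $A$ and
the nonzero vector $B$ are given, and the scalar function $f$ is to be
learned online. The RKHS embedding method \cite{bobade} looks for $f$ in
a reproducing kernel Hilbert space $\Hx$, which we take to consist of
continuous functions and to have a bounded kernel. The method produces
a state error $\tx(t)\in\RR^d$ and a function error $\tf(t)\in\Hx$ that
obey a linear time-varying equation.

The main result of Guo, Paruchuri and Kurdila \cite[Theorem~2]{gpk}
concerns a trajectory that excites only the subspace $\Ho$ generated by
a set $\Omega\subseteq X$. Under their persistence of excitation (PE)
condition PE.1, the state error tends to zero, and so does the
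orthogonal projection $\prj\tf(t)$ of the function error onto $\Ho$. Our
purpose is to give a simpler proof of that theorem.

\subsection{Historical Perspectives}

For finitely many parameters, the basic convergence theorems are due to
Morgan and Narendra \cite{morgan} and to Anderson \cite{anderson}, who
argued through uniform complete observability. See \cite{jenkins} for a
review, \cite{rueda} for an approach by strict Lyapunov functions, and
\cite{boyd} for convergence under partial excitation. Baumeister, Scondo,
Demetriou and Rosen \cite{baumeister} treated infinite-dimensional
systems, and their argument was adapted to the RKHS setting in
\cite{bobade}.

The proof in \cite{gpk} descends from \cite{morgan,baumeister} and has
two stages. First, a Lyapunov function makes $\tx$ square integrable, a
bound on $\dot{\tx}$ makes it uniformly continuous, and Barbalat's lemma
gives $\tx\to0$. Second, beyond a time at which $\|\tx\|<\epsilon$ holds
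for good, the drift of $\tf$ is estimated from the learning law. The
integrated state equation is then split into three terms, and these are
bounded separately. Later work such as \cite{pgk} quotes the theorem,
and we know of no proof of it that departs from this scheme. Barbalat's
lemma has direct proofs and substitutes \cite{tao,farkas}, but using one
of them changes only the first stage.

\subsection{Our Contributions}

The Lyapunov function measures the distance from the estimate to $f$.
Our observation is that it can be centered at any other function, at the
cost of one term that is linear in $\tx$. We center it at the estimate
itself, frozen at the instant when $\|\tx\|$ is least on a window. It is
then small at that instant, and its derivative has a small integral, so
it is small on the whole window. This one step does the work of the
continuity bound, of Barbalat's lemma and of the drift estimate. A single
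integration of the recentered equation finishes the proof. The only
limit theorem used is that a bounded monotone function converges.

Several ingredients are borrowed. The Lyapunov function, and the idea of
integrating over the excitation interval with a frozen error, are those
of \cite{morgan,baumeister,gpk}. Measuring the distance to an arbitrary
comparison point is standard in online learning \cite{cesa}. Combining a
differential inequality with an average over a window is the idea of the
uniform Gronwall lemma \cite{temam}. What we add is the choice of center
and the proof that results from it.

Section~\ref{sec:rkhs} fixes notation, and Section~\ref{sec:problem}
states the error equation and the PE conditions. The whole proof is in
Section~\ref{sec:convergence}. Section~\ref{sec:more} records
by-products that the proof does not depend on.

\section{Review of RKHS}
\label{sec:rkhs}

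\subsection{RKHS Uniformly Embedded in $\mathcal{C}(X)$}

Let $\Hx$ be a real RKHS on $X$ with kernel $\knl$, and put
$\knl_y=\knl(\cdot,y)$. Evaluation at $y$ and its adjoint are
\[
  \calE_yg=g(y)=\langle g,\knl_y\rangle_{\Hx},\qquad
  \calE_y^*\alpha=\alpha\knl_y .
\]
As in \cite{gpk}, we say that $\Hx$ is \emph{uniformly embedded} in
$\mathcal{C}(X)$ if its elements are continuous and
$\knl(y,y)\le\bar{k}^2$ for some constant $\bar{k}$ and all $y$. In that
case $|g(y)|\le\bar{k}\|g\|_{\Hx}$. An unmarked norm $\|\cdot\|$ is
Euclidean.

\subsection{Subspaces of an RKHS}

For a nonempty set $\Omega\subseteq X$, let $\Ho$ be the closed span of
$\{\knl_y:y\in\Omega\}$, and let $\prj$ be the orthogonal projection onto
$\Ho$. If $y\in\Omega$, then $\prj\knl_y=\knl_y$, and therefore
\begin{equation}
\label{eq:point}
  |g(y)|=|\langle\prj g,\knl_y\rangle_{\Hx}|\le\bar{k}\|\prj g\|_{\Hx}.
\end{equation}

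\section{Problem Statement}
\label{sec:problem}

\subsection{RKHS Embedding Method}

Fix a gain $\mu>0$ and symmetric positive definite matrices $P,Q$ with
$A^TP+PA=-Q$. The estimator is
\begin{align*}
  \dot{\hat{x}}&=A\hat{x}+B\calE_{x(t)}\hat{f}, &
  \dot{\hat{f}}&=\mu\calE_{x(t)}^*B^TP(x-\hat{x}).
\end{align*}
With $\tx=x-\hat{x}$ and $\tf=f-\hat{f}$, the pair $z=(\tx,\tf)$
satisfies
\begin{equation}
\label{eq:error}
  \dot{z}=\bbA(t)z,\qquad
  \bbA(t)=\begin{bmatrix}A&B\calE_{x(t)}\\
  -\mu\calE_{x(t)}^*B^TP&0\end{bmatrix}.
\end{equation}
We give $Z=\RR^d\times\Hx$ the Hilbert norm
\[
  \|(\xi,g)\|_Z^2=\xi^TP\xi+\mu^{-1}\|g\|_{\Hx}^2 .
\]
Each block of $\bbA(t)$ is bounded uniformly in $t$, so its operator
norm on $Z$ is at most a constant $a=a(A,B,P,\mu,\bar{k})$.

Solutions of \eqref{eq:error} are understood in the usual integrated
sense, and derivatives are taken almost everywhere. They exist for all
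$t\ge0$ by Picard iteration, since $t\mapsto\knl_{x(t)}$ is bounded and
weakly continuous, hence strongly measurable.

The assumption $B\neq0$ is implicit in \cite{gpk}, where the proof
divides by $\|B\|$. If $B=0$, then $\tf$ is constant and nothing is
learned.

\subsection{Partial PE Conditions}

The next two definitions are from \cite{gpk}.

\begin{definition}[PE.1]
\label{def:PE1}
The trajectory satisfies PE.1 for $\Ho$ if there are $T_0\ge0$ and
$\gamma_1,\delta,\Delta>0$ with the following property. Given $t\ge T_0$
and $g\in\Hx$, some $s\in[t,t+\Delta]$ satisfies
\[
  \left|\int_s^{s+\delta}g(x(\tau))\,d\tau\right|
  \ge\gamma_1\|\prj g\|_{\Hx}.
\]
\end{definition}

\begin{definition}[PE.2]
\label{def:PE2}
The trajectory satisfies PE.2 for $\Ho$ if there are $T_0\ge0$ and
$\gamma_2,\Delta>0$ such that, whenever $t\ge T_0$ and $g\in\Hx$,
\[
  \int_t^{t+\Delta}g(x(\tau))^2\,d\tau\ge\gamma_2\|\prj g\|_{\Hx}^2 .
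\]
\end{definition}

\section{Convergence of RKHS Embedding Method}
\label{sec:convergence}

The limits \eqref{eq:limits} and \eqref{eq:sup} below contain all of
\cite[Theorem~2]{gpk}. The inequality \eqref{eq:main} is the form in
which our proof delivers them.

\begin{theorem}
\label{th:main}
Let $A$ be Hurwitz, let $B\ne0$, and let $f$ belong to an RKHS $\Hx$
uniformly embedded in $\mathcal{C}(X)$. Assume that the trajectory
satisfies PE.1 for $\Ho$. Then every solution of \eqref{eq:error}
satisfies
\begin{gather}
  \lim_{t\to\infty}\|\tx(t)\|=0,\qquad
  \lim_{t\to\infty}\|\prj\tf(t)\|_{\Hx}=0,\label{eq:limits}\\
  \lim_{t\to\infty}\,\sup_{y\in\Omega}|\tf(t,y)|=0.\label{eq:sup}
\end{gather}
More precisely, put $V=\|z\|_Z^2$ and $L=\Delta+\delta$. For $t\ge T_0$,
\begin{multline}
\label{eq:main}
  \big(\|\tx(t)\|+\|\prj\tf(t)\|_{\Hx}\big)^4\\
  \le C\,V(t)\big(V(t)-V(t+L)\big),
\end{multline}
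where $C$ depends only on $A,B,Q,\mu,\bar{k},\gamma_1,\delta,\Delta$.
\end{theorem}

\begin{proof}
Write $p\lesssim q$ if $p\le cq$ for a constant $c$ that depends only on
these data. For a fixed $h\in\Hx$, the recentered error
$w=(\tx,\tf-h)$ satisfies
\begin{equation}
\label{eq:w}
  \dot{w}=\bbA(\tau)w+h(x(\tau))\,(B,0).
\end{equation}
Take the inner product in $Z$ with $2w$. The off-diagonal blocks of
$\bbA$ contribute $\pm2(\tf-h)(x)\,B^TP\tx$ and cancel, which leaves
\begin{equation}
\label{eq:energy}
  \frac{d}{d\tau}\|w\|_Z^2=-\tx^TQ\tx+2h(x)\,B^TP\tx .
\end{equation}

First take $h=0$. Then \eqref{eq:energy} shows that $V\ge0$ is
nonincreasing, hence convergent. With $I=[t,t+L]$, it follows that
\begin{equation}
\label{eq:D}
  D(t):=V(t)-V(t+L)=\int_I\tx^TQ\tx\,d\tau\longrightarrow0 .
\end{equation}

Now fix $t\ge T_0$, let $\sigma$ minimize $\|\tx\|$ on $I$, and take
$h=\tf(\sigma)$, so that $w(\sigma)=(\tx(\sigma),0)$. On $I$, both
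$\|\tx\|$ and $|h(x)|$ are $\lesssim V(t)^{1/2}$. Hence
$\|w(\sigma)\|_Z^2\lesssim V(t)^{1/2}\|\tx(\sigma)\|$, and the right side
of \eqref{eq:energy} is $\lesssim V(t)^{1/2}\|\tx\|$ in absolute value.
Integrating \eqref{eq:energy} from $\sigma$, we find that
$\rho:=\max_I\|w\|_Z$ satisfies
\begin{equation}
\label{eq:rho}
\begin{aligned}
  \rho^2&\lesssim V(t)^{1/2}
     \Big(\|\tx(\sigma)\|+\int_I\|\tx\|\,d\tau\Big)\\
  &\lesssim\big(V(t)D(t)\big)^{1/2}.
\end{aligned}
\end{equation}
The last step uses $L\|\tx(\sigma)\|\le\int_I\|\tx\|\,d\tau$ and the
Cauchy--Schwarz inequality.

Let $[s,s+\delta]\subseteq I$ be the interval that PE.1 assigns to $t$
and $h$. Integrating \eqref{eq:w} over it gives
\begin{equation}
\label{eq:int}
  \|(B,0)\|_Z\left|\int_s^{s+\delta}h(x)\,d\tau\right|
  \le(2+a\delta)\rho ,
\end{equation}
so $\|\prj h\|_{\Hx}\lesssim\rho$. Since $z(t)=w(t)+(0,h)$, we obtain
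$\|\tx(t)\|+\|\prj\tf(t)\|_{\Hx}\lesssim\rho$. With \eqref{eq:rho}, this
is \eqref{eq:main}. Now \eqref{eq:D} and $V(t)\le V(0)$ give
\eqref{eq:limits}, and \eqref{eq:point} gives \eqref{eq:sup}.
\end{proof}

\begin{remark}
The second choice of $h$ makes $w=(\tx,\hat{f}(\sigma)-\hat{f})$. Thus
the single number $\rho$ controls both the size of the state error and
the motion of the estimate on the window. The convergence of $\tx$ is
never used as a hypothesis. It is obtained in the last line, together
with that of $\prj\tf$.
\end{remark}

\section{Consequences of the Proof}
\label{sec:more}

\subsection{Rates of Convergence}

\begin{corollary}
\label{cor:rate}
Under the hypotheses of Theorem~\ref{th:main},
\[
  \int_{T_0}^\infty\big(\|\tx\|+\|\prj\tf\|_{\Hx}\big)^4dt
  \le CL\,V(T_0)^2 .
\]
If also $x(t)\in\Omega$ for all $t\ge T_0$, then $\tx$ and $\prj\tf$
decay exponentially.
\end{corollary}

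\begin{proof}
For $T\ge T_0$ we have
\[
  \int_{T_0}^TD\,dt=\int_{T_0}^{T_0+L}V\,dt-\int_T^{T+L}V\,dt
  \le LV(T_0),
\]
so the first claim follows by integrating \eqref{eq:main}.

If $x(t)\in\Omega$, then $\calE_{x(t)}\prj=\calE_{x(t)}$ and
$\prj\calE_{x(t)}^*=\calE_{x(t)}^*$. Hence $(\tx,\prj\tf)$ is itself a
solution of \eqref{eq:error} on $[T_0,\infty)$. Let $U$ be its squared
norm in $Z$. Applied to this solution, \eqref{eq:main} gives
$U(t)^2\le C'U(t)\big(U(t)-U(t+L)\big)$ for a constant $C'>1$. So
$U(t+L)\le(1-1/C')U(t)$, and $U$ is nonincreasing.
\end{proof}

\begin{remark}
The exponential case is the classical finite-dimensional one
\cite{morgan,anderson}, because PE.1 forces $\dim\Ho<\infty$. Indeed, let
$g_1,\dots,g_n\in\Ho$ be orthonormal. By PE.1 and the Cauchy--Schwarz
and Bessel inequalities,
\[
  n\gamma_1^2\le\delta\int_{T_0}^{T_0+L}\sum_{i=1}^ng_i(x(\tau))^2\,d\tau
  \le\delta L\bar{k}^2 .
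\]
The proof of Theorem~\ref{th:main} makes no use of this fact.
\end{remark}

\subsection{Convergence under PE.2}

In \cite{gpk}, convergence under PE.2 is obtained by first deducing PE.1.
That deduction assumes uniform equicontinuity of the family
$\{g\circ x:\|\prj g\|_{\Hx}=1\}$. For a jointly continuous kernel, the
assumption can be dropped.

\begin{theorem}
\label{th:PE2}
Let $A,B,f,\Hx$ be as in Theorem~\ref{th:main}, and let $\knl$ be jointly
continuous. If a solution $x$ of \eqref{eq:plant} satisfies PE.2 for
$\Ho$, then \eqref{eq:limits} and \eqref{eq:sup} hold for every solution
of \eqref{eq:error}.
\end{theorem}

\begin{proof}
Since $f$ is bounded and $A$ is Hurwitz, $x$ and $\dot{x}$ are bounded.
The map $y\mapsto\knl_y$ is norm continuous, so $t\mapsto\knl_{x(t)}$ is
uniformly continuous. Let $\omega$ be its modulus of continuity.

Take $L=\Delta+1$, and define $h$ and $\rho$ for each $t\ge T_0$ as
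before. The implied constants may now depend on $\gamma_2$. The
derivation of \eqref{eq:rho} did not use excitation, so $\rho\to0$ as
$t\to\infty$. The bound \eqref{eq:int} holds for every
$s\in[t,t+\Delta]$, with any $\eta\in(0,1]$ in place of $\delta$.
Comparing $h(x(s))$ with the mean of $h\circ x$ on $[s,s+\eta]$ gives
\[
  |h(x(s))|\lesssim\rho/\eta+V(0)^{1/2}\omega(\eta).
\]
By PE.2, the same bound holds for $\|\prj h\|_{\Hx}$. Since
$z(t)=w(t)+(0,h)$, it holds for $\|\tx(t)\|+\|\prj\tf(t)\|_{\Hx}$ as
well. Let $t\to\infty$ and then $\eta\to0$ to get \eqref{eq:limits}, and
apply \eqref{eq:point} to get \eqref{eq:sup}.
\end{proof}

\section{Conclusions}

The convergence theorem of \cite{gpk} follows, under its original
hypotheses, from the recentered equation \eqref{eq:w} and its energy
identity \eqref{eq:energy}. With the true function as center, the
identity shows that little energy is lost on a late window. With a
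frozen estimate as center, it shows that the error is nearly constant on
that window and has a small state component. Condition PE.1 then forces
the excited part of the constant to be small.

\end{document}
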